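\documentclass[a4paper, 12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath,amsthm}

\begin{document}

\title{Almost Global Flocking of Finite-Size Agents into Any Collision-Free Shape by Pair Potentials in Two or More Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}-- We study $N$ agents in $R^n$, $n\geq 2$, driven by central attractive/repulsive pair forces and by velocity alignment over a weakly connected, weight-balanced directed graph. Such a group can settle in a wrong formation. We show that all wrong stable formations can be removed by the choice of the desired distances alone. Fix a safety distance for each pair, and a potential profile that is analytic, has positive second derivative and superlinear growth in the squared distance, and has a suitable barrier, such as a power law, at the safety distance. Then every collision-free target, however tightly packed, admits desired distances for which it is the only local minimum of the total potential, up to rigid motion and reflection. No solution violates a safety distance, and almost every solution converges exponentially to a flock of the target shape. Fewer than $(n+1)N$ pairs need to interact at long range. The desired distances differ in general from the distances in the target. They are built from a rapidly increasing sequence of gains, for which we give no estimate. For point agents we also show that no continuous rule assigning a single-well potential to each pair from its own target distance works for all formations.

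\textbf{Keywords}---Flocking, formation control, pair potentials, local minima, collision avoidance, prestress, asymmetric interactions, almost global stability.

\section{Introduction}

A flock has to do three things at once: match velocities, avoid collisions, and stay together \cite{Reynolds}. The standard control laws obtain the first from an alignment force and the other two from a potential between each pair of agents \cite{Tanner, Olfati}. These laws are attractive because they have no internal state and need no common reference frame. Their weakness is that the designer does not know which formation will appear.

Shi, Wang and Chu \cite{Shi} extended this scheme to unequal masses and to directed, weight-balanced velocity information. They let every agent sense all positions, with the aim of reaching the global minimum of the potential, and they state that this minimum is reached. Their argument shows that the gradient of the potential vanishes in the limit, which does not exclude other local minima. This leaves a basic question open. Can the pair potentials be chosen so that the flock really does reach a prescribed global minimum, from almost every initial state and without collisions?

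The published results are partial. For general attractive/repulsive potentials one obtains convergence to some equilibrium \cite{Ban}, and for rigid targets one obtains local stability \cite{Krick}. Chen, Belabbas and Ba\c{s}ar \cite{Chen} proved almost global convergence to the prescribed edge lengths on triangulated Laman graphs, where these lengths do not determine the shape. They noted that for a general rigid graph it is unclear whether pairwise laws stabilizing only the target configurations exist. Even on the complete graph, the usual quartic potential has wrong local minima \cite{Song, CMRB}. Known remedies use additional coordinates \cite{Park, CMRB, Criscitiello} or internal controller states \cite{Zhao}, and these results do not treat agents of finite size. Navigation functions do treat finite bodies \cite{Rimon, Karagoz}, but they use goal positions in a common frame and are not sums of pair potentials.

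In this paper we answer the question in the affirmative for $n\geq 2$, for any number of agents, of any sizes, and for any collision-free target. For example, let the agents be balls of diameter $\rho$. It is enough to use the single family
\begin{equation}
V^{ij}(r)=r^4+c_{ij}r^2+\frac{1}{r^2-\rho^2}+\mathrm{const},\qquad r>\rho, \label{family}
\end{equation}
and to choose one real number $c_{ij}$ for each pair. This is the same as choosing the desired distance at which $V^{ij}$ is smallest. The choice depends on the whole target, but not on the masses or on the balanced velocity graph. The target is reached up to rigid motion and reflection.

The construction uses prestress: in the target the pair forces are in general nonzero, but they cancel at each agent. A positive semidefinite stress that singles out the affine images of a configuration is due to Connelly \cite{Connelly}, and such stresses have been used for tensegrity formation control \cite{Nabet} and affine formation control \cite{Lin}. The difficulty with finite bodies is that a strong stress presses them against each other, and they may jam. Our main step is to impose the affine relations one at a time, each much more strongly than the one before. A single relation pushes along a single direction of $R^n$. A perpendicular direction stays free, and we show that heavily loaded contacts always buckle in that direction.

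The rest of the paper is arranged as follows. Section 2 states the problem. Section 3 constructs the potentials, analyzes the motion without and with velocity damping, and shows which restrictions cannot be dropped. Section 4 gives two examples and Section 5 concludes. The Appendix states the two classical theorems that we use.

\section{Problem Formulation}

Let $N\geq 2$ and $n\geq 2$. Agent $i$ has position $x^i\in R^n$, velocity $v^i$ and mass $m_i>0$, and obeys
\begin{equation}
\dot{x}^i=v^i,\qquad m_i\dot{v}^i=u^i,\qquad i=1,\cdots,N. \label{ideal}
\end{equation}
When velocity damping with gains $\gamma_i>0$ is present, the model is
\begin{equation}
\dot{x}^i=v^i,\qquad m_i\dot{v}^i=u^i-\gamma_iv^i. \label{damped}
\end{equation}
Write $x^{ij}=x^i-x^j$. Each pair has a safety distance $\rho_{ij}=\rho_{ji}\geq 0$. For balls this is the sum of the two radii, and for point agents it is zero. The free space is
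\[{\cal F}=\{(x^1,\cdots,x^N):\ \|x^{ij}\|>\rho_{ij}\ \mbox{for all}\ i\neq j\}.\]
We use the control law of \cite{Shi},
\begin{equation}
u^i=-\sum_{j\neq i}w_{ij}(v^i-v^j)-\sum_{j\neq i}\nabla_{x^i}V^{ij}(\|x^{ij}\|), \label{law}
\end{equation}
where $w_{ij}\geq 0$ and $V^{ij}=V^{ji}$. The total potential is $U=\sum_{i<j}V^{ij}$.

A target is any configuration $p=(p^1,\cdots,p^N)\in{\cal F}$. Put $d_{ij}=\|p^i-p^j\|$. A configuration is \emph{congruent} to $p$ if $\|x^{ij}\|=d_{ij}$ for all pairs. Our aim is to choose the $V^{ij}$ so that the group stays in ${\cal F}$ and converges to a configuration congruent to $p$ moving at a common velocity.

We identify a configuration with the $N\times n$ matrix $X$ whose rows are the $x^i$. Matrices carry the Frobenius inner product. We put $s_{ij}=\|x^{ij}\|^2$, and $a_{ij}=a_i-a_j$ for $a\in R^N$. Sums without limits run over the pairs $i<j$. A \emph{second-order critical point} of a function is a point where its gradient is zero and its Hessian is positive semidefinite.

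\section{Main Results}

We begin with the admissible potentials and the two information graphs.

\textbf{Definition 1}: (Profile) A \emph{profile} with safety distance $\rho$ is a convex, $C^2$, piecewise analytic function $\varphi$ on $(\rho^2,\infty)$ such that
\begin{equation}
\varphi(s)\rightarrow\infty,\qquad \frac{\varphi''(s)}{\varphi'(s)^2}\rightarrow 0\qquad\mbox{as }s\downarrow\rho^2. \label{barrier}
\end{equation}
It is \emph{long-range} if $\varphi''>0$ everywhere and $\varphi'(s)\rightarrow\infty$ as $s\rightarrow\infty$. It is \emph{short-range}, with range $\sigma$, if it vanishes for $s\geq\sigma^2$.

Here piecewise analytic means that there are finitely many pieces, and that each extends analytically across the break points. Every barrier $(s-\rho^2)^{-\alpha}$ with $\alpha>0$ satisfies (\ref{barrier}), but the logarithmic barrier does not. The profile $s^2+1/(s-\rho^2)$ is long-range, and $\max(\sigma^2-s,0)^3/(s-\rho^2)$ is short-range. By convexity, every profile has $\varphi'(s)\rightarrow-\infty$ as $s\downarrow\rho^2$.

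\textbf{Definition 2}: (Potential function) The potential with long-range profile $\varphi$ and \emph{desired distance} $\ell>\rho$ is
\begin{equation}
V(r)=\varphi(r^2)-\varphi(\ell^2)-\varphi'(\ell^2)(r^2-\ell^2). \label{potential}
\end{equation}
The potential with short-range profile $\varphi$ is $V(r)=\varphi(r^2)$.

The function (\ref{potential}) is nonnegative, repulsive for $r<\ell$, attractive for $r>\ell$, and tends to infinity as $r\downarrow\rho$ and as $r\rightarrow\infty$. For $\rho=0$ it is therefore a potential in the sense of \cite{Tanner, Shi}. The first profile above gives the family (\ref{family}).

\textbf{Definition 3}: (Affine dependency) An \emph{affine dependency} of $p$ is a vector $\zeta\in R^N$ with $\sum_i\zeta_i=0$ and $\sum_i\zeta_ip^i=0$.

Let $\nu\leq n$ be the dimension of the affine hull of $p$. The affine dependencies form a space of dimension $q=N-1-\nu$.

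\textbf{Assumption 1}: The position graph ${\cal G}$ is undirected and has the following properties.

$i$) It contains a clique ${\cal B}$ of $\nu+1$ agents whose target positions are affinely independent.

$ii$) The affine dependencies of $p$ have a basis $\zeta^1,\cdots,\zeta^q$, each supported on a clique of ${\cal G}$.

$iii$) Every edge has a long-range profile $\varphi_{ij}$, and every other pair has a short-range profile $\varphi_{ij}$ of range at most $d_{ij}$. In both cases the safety distance is $\rho_{ij}$.

The complete graph satisfies $i$) and $ii$) for every target. So does the graph of all pairs that meet a fixed affine basis ${\cal B}$ of $p$, since each other $p^i$ is an affine combination of the points of ${\cal B}$. This graph has fewer than $(n+1)N$ edges.

Assumption 1 implies that ${\cal G}$ is connected. Indeed, by $ii$), the restriction of a dependency to a component of ${\cal G}$ is again a dependency. Suppose that agent $i$ lies outside the component of ${\cal B}$, and take the dependency that expresses $p^i$ through ${\cal B}$. Its restriction to the component of $i$ has exactly one nonzero entry, which is impossible.

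\textbf{Assumption 2}: The directed velocity graph with weights $w_{ij}$ is weakly connected and weight-balanced, that is, $\sum_jw_{ij}=\sum_jw_{ji}$ for all $i$.

\subsection{Choice of the Desired Distances}

Given gains $K_1,\cdots,K_q\geq 1$, define the desired distance $\ell_{ij}$ of each edge by
\begin{equation}
\varphi_{ij}'(\ell_{ij}^2)=\varphi_{ij}'(d_{ij}^2)+\sum_{k=1}^qK_k\zeta^k_i\zeta^k_j. \label{design}
\end{equation}
This has a unique solution, because $\varphi_{ij}'$ is an increasing bijection of $(\rho_{ij}^2,\infty)$ onto $R$. For every pair put
\[\psi_{ij}(s)=\varphi_{ij}(s)-\varphi_{ij}(d_{ij}^2)-\varphi_{ij}'(d_{ij}^2)(s-d_{ij}^2).\]
Then $\psi_{ij}$ is convex and nonnegative, and $\psi_{ij}(d_{ij}^2)=\psi_{ij}'(d_{ij}^2)=0$. For a non-edge, $\psi_{ij}=\varphi_{ij}$ and $\zeta^k_i\zeta^k_j=0$ for all $k$. Any $\zeta$ with zero sum satisfies $\|X^T\zeta\|^2=-\sum\zeta_i\zeta_js_{ij}$. Hence, after dropping an additive constant,
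\begin{equation}
U(X)=\sum\psi_{ij}(s_{ij})+\sum_{k=1}^qK_k\|X^T\zeta^k\|^2. \label{U}
\end{equation}

Since $U$ is invariant under translations, in this subsection we take all configurations to be centered, ${\bf 1}^TX=0$. The sublevel sets of $U$ are then compact subsets of ${\cal F}$, by (\ref{barrier}) and the connectivity of ${\cal G}$.

Let $P$ be the $N\times\nu$ matrix whose rows $\bar p^i$ are the coordinates of the $p^i$ in an orthonormal frame of their affine hull, with the origin at their centroid. The centered configurations congruent to $p$ form the compact manifold
\[{\cal T}=\{PA:\ A\in R^{\nu\times n},\ AA^T=I_\nu\}.\]
For $k=0,\cdots,q$ define
\[S_k=\{a\in R^N:\ {\bf 1}^Ta=0,\ a^T\zeta^l=0\ \mbox{for all}\ l>k\},\]
and let ${\cal X}_k$ be the space of $N\times n$ matrices whose columns lie in $S_k$. Then $S_0$ is the column space of $P$, and $S_{k-1}$ is the hyperplane of $S_k$ on which $a^T\zeta^k=0$. Thus
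\[{\cal T}\subset{\cal X}_0\subset{\cal X}_1\subset\cdots\subset{\cal X}_q,\]
where ${\cal X}_0$ consists of the centered affine images of $p$ and ${\cal X}_q$ of all centered configurations. A critical point \emph{on} ${\cal X}_k$ means a critical point of the restriction of $U$ to ${\cal F}\cap{\cal X}_k$. This restriction does not involve $K_{k+1},\cdots,K_q$.

We will use the following formulas. The first and second derivatives of a function $\sum\chi_{ij}(s_{ij})$ in the direction of a matrix $Z$ with rows $z^i$ are
\begin{equation}
2\sum\chi_{ij}'\,x^{ij}\cdot z^{ij}\qquad\mbox{and}\qquad 2\sum\chi_{ij}'\|z^{ij}\|^2+4\sum\chi_{ij}''\,(x^{ij}\cdot z^{ij})^2. \label{deriv}
\end{equation}
Also, a quadratic form on $R^\nu$ is determined by its values on the vectors $\bar p^{ij}$ with $i,j\in{\cal B}$, since these are the edges of a nondegenerate simplex. In particular, (\ref{U}) shows that $U\geq 0$, with equality exactly on ${\cal T}$.

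Theorem 1 below rests on four lemmas. The first treats the affine images of the target, by a familiar argument from low-rank semidefinite optimization \cite{Journee}.

\textbf{Lemma 1}: Every second-order critical point on ${\cal X}_0$ lies in ${\cal T}$.

\textbf{Proof}: Write $X=PA$ and $\Sigma=\sum\psi_{ij}'(s_{ij})\,\bar p^{ij}(\bar p^{ij})^T$. On ${\cal X}_0$ only the first sum in (\ref{U}) is present, and criticality means $\Sigma A=0$.

If $A$ has rank $\nu$, then $\Sigma=0$. Otherwise its rank is less than $n$, and there is a unit vector $e\in R^n$ with $Ae=0$. By (\ref{deriv}), the second derivative in the direction $Pbe^T$, $b\in R^\nu$, is $2b^T\Sigma b$. In both cases $\Sigma$ is positive semidefinite, and so
\[\sum\psi_{ij}'(s_{ij})(s_{ij}-d_{ij}^2)={\mathrm{tr}}\,\Sigma(AA^T-I_\nu)=-{\mathrm{tr}}\,\Sigma\leq 0.\]
Every term on the left is nonnegative, and the term of an edge vanishes only if $s_{ij}=d_{ij}^2$. Applying this to the edges of ${\cal B}$ gives $AA^T=I_\nu$. \hfill $\square$

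\textbf{Lemma 2}: There are $c>0$ and a neighborhood ${\cal W}$ of ${\cal T}$, independent of the gains $K_k\geq 1$, such that for $X\in{\cal W}$, with $X_0$ the point of ${\cal T}$ nearest to $X$,
\begin{equation}
\langle\nabla U(X),X-X_0\rangle\geq c\|X-X_0\|^2. \label{local}
\end{equation}
In particular, every critical point on any ${\cal X}_k$ that lies in ${\cal W}$ belongs to ${\cal T}$.

\textbf{Proof}: First let all gains equal 1. At $X_0=PA\in{\cal T}$ the gradient vanishes, and the second derivative in a centered direction $Z$ is
\[4\sum\psi_{ij}''(d_{ij}^2)(x_0^{ij}\cdot z^{ij})^2+2\sum_{k=1}^q\|Z^T\zeta^k\|^2.\]
If this is zero, then $Z=PB$ for some $B$, and $(\bar p^{ij})^TAB^T\bar p^{ij}=0$ for $i,j\in{\cal B}$. Hence $AB^T+BA^T=0$, which says that $Z$ is tangent to ${\cal T}$. The Hessian is therefore positive definite on the normal spaces of ${\cal T}$, uniformly by compactness. Since $X-X_0$ is normal to ${\cal T}$ and the Hessian is continuous, (\ref{local}) holds near ${\cal T}$.

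Because $X_0^T\zeta^k=0$, larger gains add $2\sum_k(K_k-1)\|X^T\zeta^k\|^2\geq 0$ to the left side of (\ref{local}). The last statement follows because $X-X_0\in{\cal X}_k$ whenever $X\in{\cal X}_k$. \hfill $\square$

For the next two lemmas, fix $k\geq 1$ and the gains $K_1,\cdots,K_{k-1}$. Write $\zeta=\zeta^k$ and $K=K_k$. On ${\cal X}_k$ we have
\begin{equation}
U=\sum\chi_{ij}(s_{ij})+K\|X^T\zeta\|^2,\qquad \chi_{ij}(s)=\psi_{ij}(s)-s\sum_{l<k}K_l\zeta^l_i\zeta^l_j. \label{split}
\end{equation}
Each $\chi_{ij}$ differs from $\varphi_{ij}$ by an affine function, and equals $\varphi_{ij}$ for a non-edge. So it is again a profile of the same type. The constants in the next two proofs may depend on the $\chi_{ij}$, but not on $K$ or $X$.

\textbf{Lemma 3}: There is a constant $R_1$, independent of $K$, such that every critical point on ${\cal X}_k$ has $\|x^{ij}\|\leq R_1$ for all pairs.

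\textbf{Proof}: Choose $R_0>\max\rho_{ij}$ such that $\chi_{ij}'(s)\geq 0$ for all pairs and all $s\geq R_0^2$. Given a critical point $X$, let ${\cal N}$ be the set of pairs with $\|x^{ij}\|\leq R_0$, and let
\[S_{\cal N}=\{a\in S_k:\ a_{ij}=0\ \mbox{for all}\ ij\in{\cal N}\}.\]
We choose a linear projection $\pi$ of $S_k$ onto $S_{\cal N}$ as follows. If $S_{\cal N}\subset S_{k-1}$, take any projection. Then $\zeta^T\pi a=0$ for all $a\in S_k$. Otherwise $S_{\cal N}+S_{k-1}=S_k$, and we take a projection whose kernel lies in $S_{k-1}$. Then $\zeta^T\pi a=\zeta^Ta$ for all $a\in S_k$. We fix one projection for each of the finitely many possible sets ${\cal N}$.

The map $I-\pi$ vanishes on $S_{\cal N}$, so $a-\pi a$ is a linear function of the numbers $a_{ij}$, $ij\in{\cal N}$. Apply $\pi$ to the columns of $X$ to obtain $Z\in{\cal X}_k$. For a constant $C_0$ we then have
\[z^{ij}=0\ \ (ij\in{\cal N}),\qquad \|x^{ij}-z^{ij}\|\leq C_0\ \ (\mbox{all pairs}),\qquad (X^T\zeta)\cdot(Z^T\zeta)\geq 0.\]
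The derivative of (\ref{split}) in the direction $Z$ is zero, and therefore
\[0\geq\sum_{ij\notin{\cal N}}\chi_{ij}'(s_{ij})\,x^{ij}\cdot z^{ij}\geq\sum_{ij\notin{\cal N}}\chi_{ij}'(s_{ij})\,\|x^{ij}\|\,(\|x^{ij}\|-C_0).\]
Each term of the last sum is bounded below by a constant, since it can be negative only when $R_0<\|x^{ij}\|<C_0$. The term of an edge tends to infinity with the length of that edge. Hence all edge lengths are bounded. Since ${\cal G}$ is connected, so are all distances. \hfill $\square$

The next lemma is the key step. It says that the strongest gain cannot jam the agents.

\textbf{Lemma 4}: There is $\eta>0$, independent of $K$, such that every second-order critical point on ${\cal X}_k$ has $\|x^{ij}\|\geq\rho_{ij}+\eta$ for all pairs.

\textbf{Proof}: Let $X$ be such a point. We evaluate $\chi_{ij}'$ and $\chi_{ij}''$ at $s_{ij}$, and put $\lambda=\max|\chi_{ij}'|$. Since $\chi_{ij}'(s)\rightarrow-\infty$ as $s\downarrow\rho_{ij}^2$, it suffices to bound $\lambda$. By Lemma 3 and convexity, $\chi_{ij}'\leq C_1$ for a constant $C_1>0$. We may thus assume that $\lambda>C_1$, so that $\chi_{ij}'=-\lambda$ for some pair.

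Since $n\geq 2$, there is a unit vector $e\in R^n$ perpendicular to $X^T\zeta$. Put $y=Xe$. Then $y\in S_{k-1}$ and $|y_{ij}|\leq R_1$. For any $a\in S_{k-1}$, the term $K\|X^T\zeta\|^2$ is constant along the direction $ae^T$, and this direction has $x^{ij}\cdot z^{ij}=y_{ij}a_{ij}$. We use two such directions.

First take $a=y$, which stretches the group along $e$. The first derivative vanishes, so $\sum\chi_{ij}'y_{ij}^2=0$. The positive terms of this sum are bounded, and hence
\begin{equation}
\sum|\chi_{ij}'|\,y_{ij}^2\leq C_2. \label{virial}
\end{equation}
In other words, heavily loaded contacts are almost perpendicular to $e$.

Next take a fixed $a\in S_0$ with $a_{ij}\neq 0$ for all pairs. Such a vector exists because the target points are distinct: project them on a generic line. Let $\alpha=\min a_{ij}^2>0$ and $\beta=\max a_{ij}^2$. The second derivative is nonnegative, so (\ref{deriv}) gives
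\begin{equation}
0\leq\sum\chi_{ij}'a_{ij}^2+2\sum\chi_{ij}''y_{ij}^2a_{ij}^2\leq-\alpha\lambda+C_3+2\beta\sum\chi_{ij}''y_{ij}^2. \label{buckle}
\end{equation}
By (\ref{barrier}), for every $\varepsilon>0$ there is $C_\varepsilon$ such that $\chi_{ij}''\leq\varepsilon(\chi_{ij}')^2+C_\varepsilon$ on $(\rho_{ij}^2,R_1^2]$. Together with (\ref{virial}), this gives
\[\sum\chi_{ij}''y_{ij}^2\leq\varepsilon C_2\lambda+C_\varepsilon N^2R_1^2.\]
Choose $\varepsilon$ with $2\beta\varepsilon C_2\leq\alpha/2$. Then (\ref{buckle}) yields $\alpha\lambda/2\leq C_3+2\beta C_\varepsilon N^2R_1^2$, which is the required bound. \hfill $\square$

\textbf{Theorem 1}: Let $n\geq 2$ and $p\in{\cal F}$, and let Assumption 1 hold. Choose the gains $K_1,\cdots,K_q$ in this order, each above a threshold that depends only on $p$, the $\zeta^k$, the profiles and the preceding gains. Define the desired distances by (\ref{design}). Then the global minimizers of $U$ on ${\cal F}$ are exactly the configurations congruent to $p$, and at every other critical point the Hessian of $U$ has a negative eigenvalue.

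\textbf{Proof}: The global minimizers were identified above. We prove by induction on $k$ that, for suitable thresholds, every second-order critical point on ${\cal X}_k$ lies in ${\cal T}$. The case $k=0$ is Lemma 1, and the case $k=q$ gives the theorem.

Let the statement hold for $k-1$, with $K_1,\cdots,K_{k-1}$ fixed. Suppose that it fails for $k$ along a sequence $K=K_k\rightarrow\infty$. Let $X_K\notin{\cal T}$ be corresponding second-order critical points on ${\cal X}_k$. By Lemmas 3 and 4 they lie in one compact subset of ${\cal F}$. After passing to a subsequence, $X_K\rightarrow X_*\in{\cal F}\cap{\cal X}_k$.

Take $b\in S_k$ with $b^T\zeta^k=1$, and differentiate (\ref{split}) in the directions $be^T$, $e\in R^n$. The derivatives of $\sum\chi_{ij}$ are bounded on the compact set, so $KX_K^T\zeta^k$ is bounded. Hence $X_*^T\zeta^k=0$, that is, $X_*\in{\cal X}_{k-1}$.

The last term of (\ref{split}) is constant along directions in ${\cal X}_{k-1}$. In every such direction, therefore, $\sum\chi_{ij}$ has zero first derivative and nonnegative second derivative at $X_K$. The same holds at $X_*$ by continuity. So $X_*$ is a second-order critical point on ${\cal X}_{k-1}$, and $X_*\in{\cal T}$ by the induction hypothesis. Thus $X_K\in{\cal W}$ for large $K$, and Lemma 2 gives $X_K\in{\cal T}$. This is a contradiction. \hfill $\square$

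\textbf{Remark 1}: The theorem needs no clearance beyond $d_{ij}>\rho_{ij}$. The agents may have different sizes, they may almost touch in the target, and the target may lie in a proper affine subspace.

\textbf{Remark 2}: Since $p$ minimizes $U$, each $p^i$ is a global minimizer of the agent potential $V^i=\sum_{j\neq i}V^{ij}$ when the other agents are at their target positions. In particular, the net potential force on every agent is zero there, although the individual pair forces need not be.

\subsection{Ideal Case}

From now on the potentials are those of Theorem 1. Let $M={\mathrm{diag}}(m_1,\cdots,m_N)$, and let $L$ be the Laplacian of the velocity graph, $(La)_i=\sum_jw_{ij}(a_i-a_j)$.

\subsubsection{Common Velocity}

As in \cite{Shi}, weight balance gives ${\bf 1}^TL=0$ and $a^TLa=\frac12\sum_{i,j}w_{ij}(a_i-a_j)^2$. Since also ${\bf 1}^T\nabla U=0$, the center of mass $x^*$ moves with the constant velocity
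\[v^*=\frac{\sum_im_iv^i(0)}{\sum_im_i}.\]
Replace $x^i$ by $x^i-x^*$. The closed loop (\ref{ideal}), (\ref{law}) becomes
\begin{equation}
M\ddot X=-D\dot X-\nabla U(X),\qquad X\in{\cal F}\cap{\cal M}, \label{closed}
\end{equation}
with $D=L$ and ${\cal M}=\{X:{\bf 1}^TMX=0\}$. No nonzero element of ${\cal M}$ has all rows equal. By weak connectivity there is therefore $\mu>0$ such that
\begin{equation}
\langle Z,DZ\rangle\geq\mu\|Z\|^2\qquad\mbox{for all }Z\in{\cal M}. \label{diss}
\end{equation}

\subsubsection{Stability and Convergence Rate}

The next lemma adapts the convergence argument of Haraux and Jendoubi \cite{Haraux} to a nonsymmetric $D$. It then applies the usual covering argument for non-isolated saddle points \cite{Panageas}.

\textbf{Lemma 5}: Let ${\cal M}$ be either $\{X:{\bf 1}^TMX=0\}$, with ${\bf 1}^TD=0$, or all of $R^{N\times n}$, and let (\ref{diss}) hold. Every solution of (\ref{closed}) exists for all $t\geq 0$, stays at a positive distance from the boundary of ${\cal F}$, and converges to an equilibrium. For an open set of initial states of full measure, the limit is congruent to $p$ and the convergence is exponential.

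\textbf{Proof}: \emph{Convergence.} The energy $J=U+\frac12\langle\dot X,M\dot X\rangle$ satisfies $\dot J\leq-\mu\|\dot X\|^2$. So $\dot X$ is bounded, and $X$ stays, up to translation, in a compact subset of ${\cal F}$. This gives global existence and the distance from the boundary.

Put $J_\varepsilon=J+\varepsilon\langle\nabla U,\dot X\rangle$ and $g=\|\dot X\|+\|\nabla U\|$. The Hessian of $U$ is bounded on the compact set. For small $\varepsilon>0$, Young's inequality therefore gives
\begin{equation}
\begin{aligned}
\dot J_\varepsilon&=-\langle\dot X,D\dot X\rangle+\varepsilon\nabla^2U(\dot X,\dot X)-\varepsilon\langle\nabla U,M^{-1}(D\dot X+\nabla U)\rangle\\
&\leq-cg^2
\end{aligned}\label{strict}
\end{equation}
with $c>0$. Thus $g$ is square integrable. It is also Lipschitz in $t$, so $g\rightarrow 0$. Hence $J_\varepsilon$ decreases to a limit $h$, and $U\rightarrow h$.

By Theorem A of the Appendix, there is $\theta\in[1/2,1)$ with $|U-h|^\theta\leq C\|\nabla U\|$ for large $t$. Since $J_\varepsilon-h\leq|U-h|+Cg^2$, it follows that $(J_\varepsilon-h)^\theta\leq Cg$ for large $t$. If $J_\varepsilon=h$ at some time, the solution is at rest from then on. Otherwise (\ref{strict}) gives
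\[-\frac{d}{dt}(J_\varepsilon-h)^{1-\theta}\geq c'g\]
with $c'>0$. So $\|\dot X\|$ is integrable, and $X$ converges to a critical point of $U$.

\emph{Wrong equilibria.} Let $X_*\in{\cal M}$ be a critical point that is not congruent to $p$, and let $H$ be the Hessian of $U$ there. By Theorem 1 and translation invariance, $\langle Z_0,HZ_0\rangle<0$ for some $Z_0\in{\cal M}$. The linearized equation is (\ref{closed}) with $U$ replaced by $\frac12\langle Z,HZ\rangle$. Its function $J_\varepsilon$ satisfies (\ref{strict}) with $g=\|\dot Z\|+\|HZ\|$.

Because $H$ is symmetric, $|\langle Z,HZ\rangle|\leq C\|HZ\|^2$. So $|J_\varepsilon|\leq Cg^2$, and $\dot J_\varepsilon\leq-c''|J_\varepsilon|$ with $c''>0$. Along the solution starting from $(Z_0,0)$, the quadratic form $J_\varepsilon$ is negative, and so it grows exponentially in absolute value. Hence the linearization has an eigenvalue with positive real part.

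Let $f$ be the time-one map of (\ref{closed}), which is a $C^1$ local diffeomorphism. By Theorem B of the Appendix, $(X_*,0)$ has an open neighborhood $O$ such that the states whose forward $f$-orbit stays in $O$ form a null set. Countably many such neighborhoods cover all the wrong equilibria. A solution converging to a wrong equilibrium stays in one of these neighborhoods from some integer time on. Its initial state therefore lies in a countable union of preimages of null sets under iterates of $f$. This union is null.

\emph{Openness and rate.} By Lemma 2 and the compactness of the sublevel sets, there is $J_0>0$ such that all critical points with $U<J_0$ are congruent to $p$. A solution converges to such a point if and only if $J<J_0$ at some time. This is an open condition on the initial state.

Near the target, (\ref{local}) gives $U\leq C\|\nabla U\|^2$. Hence $0\leq J_\varepsilon\leq Cg^2$ for large $t$, and $J_\varepsilon$ decays exponentially by (\ref{strict}). Since $\int_t^{t+1}g^2\leq J_\varepsilon(t)/c$, the integral $\int_t^\infty\|\dot X\|$ also decays exponentially. So $X$ converges exponentially and $\nabla U$ decays exponentially. Finally, so does $\frac12\langle\dot X,M\dot X\rangle\leq J_\varepsilon+\varepsilon\|\nabla U\|\|\dot X\|$. \hfill $\square$

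\textbf{Theorem 2}: Let $n\geq 2$ and $p\in{\cal F}$, let Assumption 1 hold, and choose the potentials as in Theorem 1. Then the following hold for system (\ref{ideal}) with control law (\ref{law}), for all masses and all weights satisfying Assumption 2.

$i$) Every solution starting in ${\cal F}$ exists for all $t\geq 0$ and satisfies $\inf_{t\geq 0}\|x^{ij}(t)\|>\rho_{ij}$ for all pairs. All velocities converge to $v^*$, and all relative positions converge.

$ii$) For an open set of initial states of full Lebesgue measure in ${\cal F}\times R^{N\times n}$, there is a configuration $\hat p$ congruent to $p$ such that
\[x^i(t)-tv^*\rightarrow\hat p^i,\qquad v^i(t)\rightarrow v^*,\qquad i=1,\cdots,N,\]
exponentially fast. In particular, the final formation is a global minimizer of $U$.

\textbf{Proof}: Apply Lemma 5 to (\ref{closed}) with $D=L$. The full state is obtained from the state of (\ref{closed}) and the pair $(x^*,v^*)$ by a linear isomorphism. Hence open sets of full measure lift to open sets of full measure. \hfill $\square$

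\subsection{Nonideal Case}

The same potentials work in the presence of velocity damping.

\textbf{Theorem 3}: Under the hypotheses of Theorem 2, apply control law (\ref{law}) to system (\ref{damped}). Then every solution starting in ${\cal F}$ respects all safety distances and converges to a state of rest. For an open set of initial states of full measure, the limit is congruent to $p$ and the convergence is exponential. If $\gamma_iv^i$ is added to each input $u^i$, the conclusions of Theorem 2 hold instead.

\textbf{Proof}: The closed loop is (\ref{closed}) with $D=L+{\mathrm{diag}}(\gamma_1,\cdots,\gamma_N)$ and ${\cal M}=R^{N\times n}$. Inequality (\ref{diss}) holds with $\mu=\min\gamma_i$, so Lemma 5 applies. Adding $\gamma_iv^i$ to the inputs restores the ideal closed loop. \hfill $\square$

\subsection{Limits of the Result}

\textbf{Remark 3}: Three restrictions in Theorem 2 cannot be removed. Central potentials do not distinguish a formation from its mirror image. Agents that start on a line, with velocities along it, remain on that line, so convergence cannot in general hold for every initial state. For $n=1$ the agents cannot change their order, so the theorem fails when $N\geq 3$.

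It is also natural to ask whether $V^{ij}$ could be chosen from $d_{ij}$ alone, for instance by taking $\ell_{ij}=d_{ij}$. The next proposition rules this out, already for point agents on the complete graph. Its proof uses a reflected point, as do the examples of \cite{CMRB} for the quartic potential.

\textbf{Proposition 1}: Let $n\geq 2$ and $\rho_{ij}=0$. Let $\Lambda(r,d)$ be continuous on $(0,\infty)^2$. Suppose that each $\Lambda(\cdot,d)$ is $C^2$, vanishes at $r=d$, is strictly decreasing before $d$ and strictly increasing after it, and tends to infinity at both ends. Then for some $N$ there is a nonempty open set of targets with the following property. If $V^{ij}=\Lambda(\cdot,d_{ij})$ for all pairs and Assumption 2 holds, then a nonempty open set of initial states of (\ref{ideal}), (\ref{law}) does not converge to the target shape.

\textbf{Proof}: Take affinely independent points $a^1,\cdots,a^n$ in a hyperplane $\Pi$, and distinct points $b,b'$ strictly on one side of $\Pi$. Let $\bar b$ be the mirror image of $b$, and fix $h$ with $\|b-b'\|<h<\|\bar b-b'\|$. Call every pair of these $n+2$ points \emph{marked}, except $(b,b')$.

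The marked distances force the remaining distance to be $\|b-b'\|$ or $\|\bar b-b'\|$. By compactness there is therefore $\eta>0$ with the following property. Whenever the remaining distance equals $h$, some marked distance differs from its reference value $d^0$ by more than $2\eta$. We also take $2\eta$ smaller than every $d^0$. Let $c>0$ be the minimum of $\Lambda(d^0\pm2\eta,d)$ over all reference values $d^0$ and all $d$ with $|d-d^0|\leq\eta$.

Form a target from $p^1=b$, $p^2=b'$ and $m$ groups of $n$ points of $\Pi$, all distinct. Put each group so close to $(a^1,\cdots,a^n)$ that, together with $b$ and $b'$, it has marked distances differing from the reference values by less than $\eta$. Different groups have no marked pair in common. Hence $U\geq mc$ whenever $\|x^{12}\|=h$.

On the other hand, moving agent 1 from $b$ to $\bar b$ changes only one distance. The resulting configuration has $\|x^{12}\|>h$ and $U=\Lambda(\|\bar b-b'\|,\|b-b'\|)$, which is less than $mc$ for large $m$. Both energy estimates persist under small changes of the target. Initial states near this configuration with small velocities have $J<mc$. Since $J$ is nonincreasing, they satisfy $\|x^{12}\|>h>d_{12}$ for all time. \hfill $\square$

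\section{Examples}

In this section we write out the design for two planar targets. The agents are discs of diameter $\rho<1$, where $\rho$ may be arbitrarily close to 1, and $\varphi(s)=s^2+1/(s-\rho^2)$.

First let four agents occupy the corners of the unit square, numbered cyclically. The only dependency, up to scale, is $\zeta=(1,-1,1,-1)^T$. Equation (\ref{design}) reads
\[\varphi'(\ell_{\mathrm{side}}^2)=\varphi'(1)-K_1,\qquad \varphi'(\ell_{\mathrm{diag}}^2)=\varphi'(2)+K_1.\]
In the target the sides are in tension and the diagonals are in compression. For all sufficiently large $K_1$, almost every solution forms the square.

Next let the target be the vertex set of a finite union of unit triangles of the triangular lattice, connected through shared sides. This is a nearly close packing of arbitrarily many discs. Any two adjacent triangles form a rhombus, which carries the dependency $(1,-1,1,-1)^T$. A function on the vertices that is annihilated by all these dependencies is affine on each rhombus, and hence on the whole patch. The rhombus dependencies therefore span, and we select a basis among them.

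Assumption 1 then holds for the graph made of the sides of the triangles and the long diagonals of the rhombi. Each agent has at most twelve long-range partners, whatever $N$ is. All other pairs need only a short-range repulsion, whose range may be arbitrarily close to $\rho$. With the gains of Theorem 1, almost every solution assembles the patch without collisions, with every agent at its own site.

\section{Conclusions}

We have shown that the flocking law of \cite{Shi} can be made to reach the global minimum of its potential from almost every initial state. In dimension at least two, with the profiles of Definition 1, this is possible for every collision-free target and for agents of any size. Only the desired distances need to be tuned, and one choice serves all masses and all weakly connected, weight-balanced velocity graphs.

The thresholds in Theorem 1 come from a compactness argument, and we have not estimated them. The resulting gains may be very large. It remains open how small they can be, and whether tightly packed targets can be reached with potentials that leave every pair unstressed in the target.

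\section{Appendix: Two Classical Theorems}

\textbf{Theorem A} (\L ojasiewicz inequality for subanalytic functions; see \cite{Kurdyka}): Let $F$ be a $C^1$ subanalytic function near a point $z_0$ of a Euclidean space. Then there are $\theta\in[1/2,1)$ and $C>0$ such that $|F(z)-F(z_0)|^\theta\leq C\|\nabla F(z)\|$ for all $z$ near $z_0$.

The potential $U$ is subanalytic near each point of ${\cal F}$, because the profiles are piecewise analytic. Given a compact set $Q\subset{\cal F}$ and a number $h$, cover $Q\cap U^{-1}(h)$ by finitely many of these neighborhoods. This gives a single inequality $|U-h|^\theta\leq C\|\nabla U\|$ at all points of $Q$ where $|U-h|$ is small enough. By translation invariance it also holds on the translates of $Q$. This is the form used in Lemma 5.

\textbf{Theorem B} (Center-stable manifold theorem \cite[Theorem III.7]{Shub}): Let $z_0$ be a fixed point of a $C^1$ local diffeomorphism $f$ of a Euclidean space. Suppose that the derivative of $f$ at $z_0$ has an eigenvalue of modulus greater than 1. Then there are a neighborhood $O$ of $z_0$ and a $C^1$ embedded disc of positive codimension that contains every point whose forward orbit stays in $O$.

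\begin{thebibliography}{99}

\bibitem{Reynolds} C. W. Reynolds, ``Flocks, herds, and schools: A distributed behavioral model,'' \emph{Computer Graphics}, vol. 21, no. 4, pp. 25--34, 1987.

\bibitem{Tanner} H. G. Tanner, A. Jadbabaie, and G. J. Pappas, ``Stable flocking of mobile agents, Part I: Fixed topology,'' in \emph{Proc. IEEE Conference on Decision and Control}, pp. 2010--2015, 2003.

\bibitem{Olfati} R. Olfati-Saber, ``Flocking for multi-agent dynamic systems: Algorithms and theory,'' \emph{IEEE Transactions on Automatic Control}, vol. 51, no. 3, pp. 401--420, 2006.

\bibitem{Shi} H. Shi, L. Wang, and T. Chu, ``Coordination of multiple dynamic agents with asymmetric interactions,'' arXiv:math/0502341, 2005.

\bibitem{Ban} H. Ban, S. M. Djouadi, and K. Tomsovic, ``Distributed attraction-repulsion potential for multi-agent formation control,'' arXiv:2605.01161, 2026.

\bibitem{Krick} L. Krick, M. E. Broucke, and B. A. Francis, ``Stabilisation of infinitesimally rigid formations of multi-robot networks,'' \emph{International Journal of Control}, vol. 82, no. 3, pp. 423--439, 2009.

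\bibitem{Chen} X. Chen, M.-A. Belabbas, and T. Ba\c{s}ar, ``Global stabilization of triangulated formations,'' \emph{SIAM J. Control and Optimization}, vol. 55, no. 1, pp. 172--199, 2017.

\bibitem{Song} M. Song, D. S. Gon\c{c}alves, W. L. Jung, C. Lavor, A. Mucherino, and H. Wolkowicz, ``On the local and global minimizers of the smooth stress function in Euclidean distance matrix problems,'' arXiv:2408.07256, 2024.

\bibitem{CMRB} C. Criscitiello, A. D. McRae, Q. Rebjock, and N. Boumal, ``Sensor network localization has a benign landscape after low-dimensional relaxation,'' arXiv:2507.15662, 2025.

\bibitem{Park} M.-C. Park, Z. Sun, M. H. Trinh, B. D. O. Anderson, and H.-S. Ahn, ``Distance-based control of $K_4$ formation with almost global convergence,'' arXiv:1606.01638, 2016.

\bibitem{Criscitiello} C. Criscitiello, ``Doubling the dimension yields a benign landscape for the squared-stress,'' arXiv:2608.16799, 2026.

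\bibitem{Zhao} J. Zhao, Y. Wu, and H. Garcia de Marina, ``Almost-global planar formation control on any connected graph without a common orientation,'' arXiv:2611.27595, 2026.

\bibitem{Rimon} E. Rimon and D. E. Koditschek, ``Exact robot navigation using artificial potential functions,'' \emph{IEEE Transactions on Robotics and Automation}, vol. 8, no. 5, pp. 501--518, 1992.

\bibitem{Karagoz} C. S. Karag\"oz, H. I. Bozma, and D. E. Koditschek, ``Coordinated navigation of multiple independent disk-shaped robots,'' \emph{IEEE Transactions on Robotics}, vol. 30, no. 6, pp. 1289--1304, 2014.

\bibitem{Connelly} R. Connelly, ``Rigidity and energy,'' \emph{Inventiones Mathematicae}, vol. 66, pp. 11--33, 1982.

\bibitem{Nabet} B. Nabet and N. E. Leonard, ``Tensegrity models and shape control of vehicle formations,'' arXiv:0902.3710, 2009.

\bibitem{Lin} Z. Lin, L. Wang, Z. Chen, M. Fu, and Z. Han, ``Necessary and sufficient graphical conditions for affine formation control,'' \emph{IEEE Transactions on Automatic Control}, vol. 61, no. 10, pp. 2877--2891, 2016.

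\bibitem{Journee} M. Journ\'ee, F. Bach, P.-A. Absil, and R. Sepulchre, ``Low-rank optimization on the cone of positive semidefinite matrices,'' \emph{SIAM J. Optimization}, vol. 20, no. 5, pp. 2327--2351, 2010.

\bibitem{Haraux} A. Haraux and M. A. Jendoubi, ``Convergence of solutions of second-order gradient-like systems with analytic nonlinearities,'' \emph{J. Differential Equations}, vol. 144, no. 2, pp. 313--320, 1998.

\bibitem{Panageas} I. Panageas and G. Piliouras, ``Gradient descent only converges to minimizers: Non-isolated critical points and invariant regions,'' in \emph{Proc. Innovations in Theoretical Computer Science}, 2017.

\bibitem{Kurdyka} K. Kurdyka, ``On gradients of functions definable in o-minimal structures,'' \emph{Annales de l'Institut Fourier}, vol. 48, no. 3, pp. 769--783, 1998.

\bibitem{Shub} M. Shub, \emph{Global Stability of Dynamical Systems}. New York: Springer--Verlag, 1987.

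\end{thebibliography}
\end{document}
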